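\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Cluster Trees and Quick Shift in Almost Linear Time in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cluster Trees in Almost Linear Time}
\institute{}
\maketitle

\begin{abstract}
We approximate the entire cluster tree of a kernel density estimate on $\R^d$ within a factor $1+\epsilon$ in time $dn(\log n/\epsilon)^{O(1)}$, for the Cauchy, Student and other smooth heavy-tailed kernels. The $n$ data points are arbitrary, the bandwidth is not changed, and the exponent does not depend on $d$. For tails $\exp(-\log^b t)$, with any fixed $b>1$, the time is $dn^{1+o(1)}$. This gives a Quick Shift forest that estimates all modes consistently and never crosses a deep valley, however narrow. The tail condition is nearly necessary: for every kernel with tail $O(\exp(-t^\rho))$, $\rho>0$, an approximate cluster tree can need superpolynomially many leaves.

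\keywords{Density Based Clustering \and Cluster Tree \and Locality Sensitive Hashing \and Quick Shift \and Mode Estimation}
\end{abstract}

\section{Introduction}

Density-based clustering describes a dataset by the peaks of a density estimate and the valleys between them. The cluster tree records this information: it says at which level any two points fall into one component of the superlevel set. Mean Shift~\cite{CM} explores this landscape by local ascent, and Quick Shift~\cite{VS} by linking each sample to a denser one. Jiang~\cite{Jiang} proved that Quick Shift recovers modes and respects valleys. A direct implementation takes quadratic time.

Hashemian~\cite{Hash} proposed to obtain these guarantees in time $dn^{1+o(1)}$ by Locality-Sensitive Hashing (LSH). The tools used there do not reach this bound. Near neighbor search by LSH with a constant approximation factor $c$ costs about $n^{1/c^2}$ per query, and the Gaussian density oracle of Charikar et al.~\cite{CKNS} costs $\mu^{-0.173-o(1)}$ at density $\mu$.

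Much less is known about the landscape of a kernel density estimate (KDE) than about its values. Backurs et al.~\cite{BCIS} evaluate heavy-tailed KDEs at a given point in time $d\operatorname{polylog}n$. Modes and saddles, however, can lie far from every sample. Lee et al.~\cite{LLMPT} and Luo et al.~\cite{LMW} approximate a single global mode in quasi-polynomial time. The latter paper covers the Cauchy kernel and asks whether any natural kernel allows polynomial time. Enumerating sparse combinations of samples, as in~\cite{Shen}, gives an exponent that grows with $1/\epsilon$. Phillips et al.~\cite{PWZ} study the topology of superlevel sets of KDEs, using a mode search that is exponential in $d$. Fast statistical estimators exist for the global mode~\cite{AQZ} and for level sets~\cite{EMZ} of a regular density, but they do not approximate the KDE of an arbitrary dataset.

We compute a $(1+\epsilon)$-approximation of the whole cluster tree of the KDE, as a function on $\R^d$, in time
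\[
dn\,(a\log n/\epsilon)^{O(a)},
\]
where $a$ measures the polynomial decay of the kernel (Theorems~\ref{thm:time} and~\ref{thm:tree}). For the Cauchy kernel $a=2$. To our knowledge no subquadratic bound has been published in high dimension, even for the global mode. Consistent mode estimation and valley separation in time $dn^{1+o(1)}$ follow (Theorems~\ref{thm:mode} and~\ref{thm:sep}, Corollary~\ref{cor:all}). Theorem~\ref{thm:lower} shows, with no complexity assumption, that such a tree cannot even have polynomial size under the tail condition imposed in~\cite{Hash,Jiang}.

The proof has three parts. An extra coordinate gives every nearly stationary point a length scale on which the KDE is smooth. A noisy implicit form of Mean Shift then finds all nearly stationary points, saddles included; its cost is governed by the trace of a Jacobian instead of the dimension. Finally, a deformation argument shows that ascent paths and very coarse LSH links among these points capture all connectivity.

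\section{Preliminaries}

The dataset $X\subset\R^d$ has $n\ge4$ points, scaled so that the bandwidth is $1$, and $0<\epsilon\le1/2$. We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. Arithmetic, rounding, random sampling, and evaluation of the scalar functions below have unit cost.

\subsection{Locality Sensitive Hashing}

\begin{proposition}[Datar et al.~\cite{DIIM}]\label{prop:lsh}
Let $U$ be uniform on $[0,1]$. The hash $x\mapsto\lfloor\langle g,x\rangle/r+U\rfloor$ makes $x$ and $y$ collide with probability $\chi(|x-y|/r)$, where $\chi(v)=\E(1-v|g_1|)_+$.
\end{proposition}

The function $\chi$ is decreasing, $1-v\le\chi(v)\le1/v$, and $1/3\le\chi(1)\le1/2$. An \emph{$(r,m)$-hash} is the concatenation of $m$ independent such hashes.

\subsection{Kernel Density Estimation}

The unnormalized KDE is $K(x)=\sum_{p\in X}\kappa(1+|x-p|^2)$.

\begin{assumption}[Kernel of Degree $a$]\label{as:kernel}
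For $s\ge1$ we have $\kappa(s)=\int_s^\infty\omega$, where $\kappa(1)=1$, $\omega$ is positive and $C^1$, and
\[
3/2\le -s\,\omega'(s)/\omega(s)\le a .
\]
\end{assumption}

The Student kernel $(1+|x-p|^2)^{-\nu}$ with $\nu\ge1/2$ has $a=\nu+1$. The assumption makes $\kappa$ convex, and integrating it gives
\begin{equation}\label{eq:ker}
s\,\omega(s)\le(a-1)\kappa(s),\qquad \kappa(s)\le s^{-1/2},\qquad \kappa(cs)\ge c^{-a}\kappa(s)\quad(c\ge1).
\end{equation}

For a function $f$ on $\R^d$, the \emph{merge height} $m_f(x,x')$ is the supremum, over paths from $x$ to $x'$, of the infimum of $f$ on the path. In particular $m_f(x,x)=f(x)$. We use a multiplicative version of the merge distortion of~\cite{EBW}.

\begin{definition}[$\epsilon$-Cluster Tree]
An $\epsilon$-cluster tree of $K$ is a dendrogram on a finite set $Y$, $X\subseteq Y\subset\R^d$, with merge heights $\tilde m$, such that:
\begin{enumerate}
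\item[(T1)] for all $y,y'\in Y$, the numbers $\max\{\tilde m(y,y'),1/n\}$ and $\max\{m_K(y,y'),1/n\}$ agree within a factor $e^{\epsilon}$;
\item[(T2)] for every $x\in\R^d$ with $K(x)\ge1/n$, some $y\in Y$ has $m_K(x,y)\ge e^{-\epsilon}K(x)$.
\end{enumerate}
\end{definition}

Every sample has $K\ge1$, so the floor $1/n$ is far below all of them. Condition (T2) says that no peak is missed. In particular the highest vertex $y$ of the tree has $K(y)\ge e^{-3\epsilon}\max K$.

We work in the half-space $\Hs=\R^d\times[1,\infty)$. For $z=(x,u)\in\Hs$ put $s_p=u+|x-p|^2$, $\kappa_p=\kappa(s_p)$, $\omega_p=\omega(s_p)$, and
\[
K(z)=\sum_p\kappa_p,\qquad W(z)=\sum_p\omega_p,\qquad M(z)=\frac1{W(z)}\sum_p\omega_p\,p .
\]
Thus $K(x,u)\le K(x,1)=K(x)$, and $M$ is the Mean Shift update. Convexity of $\kappa$ gives the usual ascent inequality~\cite{CM}:
\begin{equation}\label{eq:ms}
K(y,u)\ge K(z)+W(z)\bigl(|x-M(z)|^2-|y-M(z)|^2\bigr)\qquad(y\in\R^d).
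\end{equation}

The next lemma is a vector-valued form of the hashing-based estimators of~\cite{CS,BCIS}.

\begin{lemma}[Local Coresets]\label{lem:core}
Let $0<\beta\le1/2$. For some $Q=2^{O(a)}(\log n/\beta)^{O(1)}$, a random structure can be built in time $dnQ$ with the following property. Given $z\in\Hs$, it returns in time $dQ$ weights $c_p\ge0$, at most $Q$ of them nonzero, such that
\[
\E\Bigl|\sum_p(c_p-1)\phi_p\Bigr|^2\le\beta^2\bigl(K(z)+n^{-3}\bigr)^2
\]
for every fixed family of vectors with $|\phi_p|\le\kappa_p$.
\end{lemma}

\begin{proof}
Let $m=\lceil2a\rceil$, $L=\lceil9^m8^a/\beta^2\rceil$ and $J=\lceil\log_2(n^4/\beta)\rceil$. Say that $p$ has level $j$ if $4^{j-1}\le s_p<4^j$. For each $j\le J$, store $X$ in the buckets of an independent $(2^j,m)$-hash. Let $B_j$ be the bucket of $x$, and let $\pi_p=\chi(|x-p|/2^j)^m$ be the probability that $p\in B_j$. If $B_j\ne\emptyset$, draw $p$ uniformly from it, and give $p$ the weight $|B_j|/\pi_p$ if it has level $j$. Every point of level at most $J$ gets expected weight $1$.

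Suppose that $p$ has level $j$. Then $\pi_p\ge3^{-m}$ and $u<4^j$. By~\eqref{eq:ker}, $\kappa_p\le4^a\kappa(4^j)$, and every $p'\in X$ satisfies
\[
\kappa_{p'}\ge2^{-a}\kappa(4^j)\min\{1,2^j/|x-p'|\}^{2a}\ge2^{-a}\kappa(4^j)\,\pi_{p'} .
\]
Hence $\kappa_p\E|B_j|\le8^aK(z)$. The contribution of level $j$ has second moment at most $\sum\kappa_p^2\,\E|B_j|/\pi_p^2\le9^m8^aK(z)\sum\kappa_p$, with sums over that level. The levels are independent, so the total variance is at most $9^m8^aK(z)^2$. Average $L$ independent copies. The levels above $J$ cause a bias of at most $n2^{-J}\le\beta n^{-3}$. \qed
\end{proof}

\subsection{The Lifted Landscape}

Let $\Lambda=\lceil C_0\,a\ln n/\epsilon\rceil$, where $C_0$ is a large absolute constant chosen after all others. Set
\[
\theta=\Lambda^{-1},\quad\tau=\Lambda^{-2},\quad\zeta=\Lambda^{-4},\quad\delta=\Lambda^{-6},\quad\gamma=\Lambda^{-15},\quad\eta=\Lambda^{-16}.
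\]
Define
\[
F(x,u)=u^\theta K(x,u).
\]
The factor $u^\theta$ gives a small reward for smoothing. By~\eqref{eq:ker}, $F\le nu^{-1/4}$. Therefore
\begin{equation}\label{eq:proj}
F(z)\ge n^{-2}\ \Longrightarrow\ u\le n^{12}\ \text{ and }\ K(x)\ge K(z)\ge e^{-\epsilon/8}F(z)\ge n^{-3}.
\end{equation}
Paths in $\R^d$ thus lift to $u=1$ without loss, and paths in $\Hs$ project with little loss.

Let $\dist$ be the path metric on $\Hs$ with length element $|dx|/\sqrt u+|du|/u$. The normalized gradient of $\ln F$ is
\begin{equation}\label{eq:G}
G(z)=\bigl(\sqrt u\,\nabla_x\ln F,\ u\,\partial_u\ln F\bigr)=\Bigl(\frac{2\sqrt u\,W}{K}(M-x),\ \theta-\frac{uW}{K}\Bigr).
\end{equation}
For $v\in\R^{d+1}$, let $v^+$ be $v$ with its last coordinate replaced by its positive part. We call $z$ \emph{flat} if $|G(z)^+|\le\delta$.

For $v=(v',v'')$ with $v''\ge0$, let $z\oplus v$ be the position at time $\tau$ of the curve $\dot x=\sqrt u\,v'$, $\dot u=uv''$ started at $z$. This curve is explicit and has speed at most $2|v|$.

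\begin{lemma}[Ascent Step]\label{lem:step}
With respect to $\dist$, $\ln F$ is $a$-Lipschitz and $G$ is $4a^2$-Lipschitz. Suppose that $v=\hat G^+$ and $|\hat G-G(z)|\le|v|/4$. Then $F$ is non-decreasing along the curve from $z$ to $z\oplus v$, and
\[
\ln F(z\oplus v)\ge\ln F(z)+\tau|v|^2/2,\qquad|G(z\oplus v)-G(z)|\le|v|/4 .
\]
\end{lemma}

\begin{proof}
Each $\ln s_p$ is $1$-Lipschitz. So $\ln\omega_p$ is $a$-Lipschitz, $\ln K$ is $(a-1)$-Lipschitz, and $\ln F$ is $a$-Lipschitz. Write $G=(0,\theta)-K^{-1}\sum_p\omega_pe_p$ with $e_p=(2\sqrt u\,(x-p),u)$. Both $e_p$ and its derivative along a unit-speed curve have norm at most $2s_p$. The derivative of $G$ is therefore at most $(4a+2)K^{-1}\sum\omega_ps_p\le4a^2$ in norm.

Along the curve, $G$ stays within $8a^2\tau|v|\le|v|/4$ of $G(z)$, hence within $|v|/2$ of $\hat G$. Thus $\frac{d}{dt}\ln F=\langle G,v\rangle\ge\langle\hat G,v\rangle-|v|^2/2=|v|^2/2$. \qed
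\end{proof}

\section{Algorithm}

The algorithm has three subroutines. All uses of Lemma~\ref{lem:core} have $\beta=\Lambda^{-C_1a}$, for a large absolute constant $C_1$.

\subsubsection{Seeding.}
A trial starts at a sample $p_0$, which we take as the origin. It makes three independent uniform guesses:
\begin{itemize}
\item a height $u'\in[1,n^{12}]$ with $\ln u'\in\eta\mathbb Z$;
\item a total weight $w\in[e^{-\Lambda},e^{\Lambda}]$ with $\ln w\in\Lambda^{-40}\mathbb Z$;
\item an integer $T$ with $0\le T\le18\log_2\Lambda$.
\end{itemize}
It then draws weights $c_p$ from Lemma~\ref{lem:core} at $(p_0,u')$. If they all vanish, it returns $(p_0,u')$.

Let $b_p=1+|p|^2/4$. Let $\bar\omega_p$ equal $\omega$ on $[b_p,\infty)$, and continue it to $(-\infty,b_p)$ as the exponential with the same value and slope at $b_p$. It is a $C^1$ bijection from $\R$ to $(0,\infty)$, with $0<-\bar\omega_p'\le a\bar\omega_p/b_p$. For $\xi\in\R^d$ define $\mu=\mu(\xi)$ and $N(\xi)$ by
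\[
\sum_pc_p\,\bar\omega_p\bigl(\mu+|p|^2-2\langle p,\xi\rangle\bigr)=w,\qquad
N(\xi)=\frac1w\sum_pc_p\,\bar\omega_p\bigl(\mu+|p|^2-2\langle p,\xi\rangle\bigr)\,p .
\]
This is Mean Shift on the coreset, with the height adjusted to keep the total weight fixed. The next lemma combines the resolvent of a monotone map~\cite{Minty} with Gaussian integration by parts. It is the reason the dimension does not enter the exponent.

\begin{lemma}[Implicit Mean Shift]\label{lem:res}
The Jacobian of $N$ is symmetric positive semidefinite with trace at most $8a$. The map $P=I-(I+N)^{-1}$ is well defined, satisfies $P(\xi+N(\xi))=N(\xi)$, and for all $v\in\R^d$ and $\sigma>0$,
\[
\E\,|P(v+\sigma g)-P(v)|^2\le8a\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $\alpha_p=-c_p\bar\omega_p'\ge0$ and $\bar p=\sum\alpha_pp/\sum\alpha_p$. Implicit differentiation gives $\nabla\mu=2\bar p$, so
\[
\nabla N=\frac2w\sum_p\alpha_p(p-\bar p)(p-\bar p)^{\top},\qquad
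\operatorname{tr}\nabla N\le\frac2w\sum_pc_p\bar\omega_p\,\frac{a|p|^2}{b_p}\le8a .
\]
For each $v$, the map
\begin{equation}\label{eq:contr}
\xi\mapsto\xi-\frac{\xi+N(\xi)-v}{1+8a}
\end{equation}
is therefore a contraction with ratio $8a/(1+8a)$. Hence $I+N$ is a $C^1$ diffeomorphism. The Jacobian of $P$ is $\nabla N(I+\nabla N)^{-1}$, which is positive semidefinite with trace at most $8a$. Monotonicity of $N$ gives $|P(v')-P(v)|^2\le\langle P(v')-P(v),v'-v\rangle$. So the expectation in the statement is at most
\[
\sigma\,\E\langle P(v+\sigma g),g\rangle=\sigma^2\,\E\operatorname{tr}\nabla P(v+\sigma g)\le8a\sigma^2 .
\]
\qed
\end{proof}

The trial sets $y_0=p_0$ and $R_i=2^{1-i}\Lambda\sqrt{u'}$, and iterates
\begin{equation}\label{eq:iter}
y_{i+1}=P\Bigl(2y_i+\frac{R_i}{16\sqrt a}\,g_i\Bigr)
\end{equation}
with independent Gaussian vectors $g_i$. It returns the \emph{seed} $(y_T,u')$.

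To evaluate $P(v)$, we apply~\eqref{eq:contr} $\Lambda^2$ times starting from $\xi=v$ and return $v-\xi$. Each value of $N$ is computed within $e^{-\Lambda}$ by bisection on $\mu$. The error in $P(v)$ is at most $e^{-\Lambda}(|P(v)|+1)$.

\subsubsection{Climbing.}
At a point $z$, compute $\hat G$ within $\delta/16$ of $G(z)$. If $|\hat G^+|<\delta/4$, stop. Otherwise move to $z\oplus\hat G^+$ and repeat, for at most $\Lambda^{15}$ steps.

\subsubsection{Linking.}
Let $\zeta'=\epsilon/(24a)$. Hash $(x,u)$ to the pair consisting of $j=\lfloor(\ln u)/\zeta'+U\rfloor$, with $U$ uniform on $[0,1]$, and a $(\zeta'e^{j\zeta'/2},\Lambda^2)$-hash of $x$. Join the points of each bucket by a star, as in the spanners of~\cite{HIS}. Repeat $\Lambda^2$ times independently.

\begin{algorithm}
\caption{Lifted Quick Shift}\label{alg}
\textbf{Input:} Dataset $X$, accuracy $\epsilon$, valley threshold $t\ge0$\\
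\textbf{Output:} A dendrogram $(Y,\tilde m)$ and a directed forest on $Y$
\begin{algorithmic}[1]
\For{$\Lambda^{C_2a}$ rounds, with $C_2$ a large absolute constant}
\State Build a new coreset structure and run one seeding trial from each $p_0\in X$.
\EndFor
\State Take as nodes the seeds $(y,u')$, their \emph{bases} $(y,1)$, and all $(p,1)$ with $p\in X$.
\State Label each node with an estimate $\tilde F$ of $F$. Discard those with $\tilde F<1/(2n)$.
\State Let $Y$ consist of the samples and the remaining bases.
\State Climb from each node. Add the visited points as labelled nodes and join consecutive ones by edges.
\State Link all nodes.
\State For $y,y'\in Y$, let $\tilde m(y,y')$ be the maximum over graph paths from $y$ to $y'$ of the least label on the path, or $0$ if there is no path.
\State Order $Y$ by label, breaking ties arbitrarily. For each $y$, take a higher $y'\in Y$ maximizing $\tilde m(y,y')$, and add the arc $y\to y'$ if $\tilde m(y,y')\ge\tilde F(y)-t$.
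\end{algorithmic}
\end{algorithm}

The last step is Quick Shift with nearness measured by merge height. Its threshold acts like the persistence threshold of~\cite{CGOS}.

Labels and gradients come from Lemma~\ref{lem:core}, applied to the terms $\kappa_p$ and $\omega_pe_p/(2a)$. Each estimate combines $\Lambda^2$ independent structures by the median trick; for vectors, we choose the estimate whose median distance to the others is least. Each climbing step uses new structures, shared by all nodes, so every query is independent of the structure that answers it. An estimate fails with probability $e^{-\Omega(\Lambda^2)}$, and there are $n\Lambda^{O(a)}$ of them. With probability at least $1-n^{-2}$, the following event therefore holds.
\begin{enumerate}
\item[(E)] Nodes with $F\ge0.6/n$ are kept. Kept nodes have $F\ge1/(3n)$ and labels within a factor $e^{\epsilon/8}$ of $F$. All gradient estimates are within $\delta/16$.
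\end{enumerate}
On (E), Lemma~\ref{lem:step} shows that a climbing step raises $\ln F$ by at least $\tau\delta^2/32$. Since $F\le n$, every climb stops before the step limit, at a node with $|G^+|\le\delta/2$.

\begin{theorem}[Computational Complexity]\label{thm:time}
Under Assumption~\ref{as:kernel}, Algorithm~\ref{alg} uses expected time and space $dn(a\log n/\epsilon)^{O(a)}$, with absolute implied constants.
\end{theorem}

\begin{proof}
There are $\Lambda^{O(a)}$ hashing structures, each built in time $dn\Lambda^{O(a)}$. There are $n\Lambda^{O(a)}$ trials, nodes and edges.

A trial evaluates $N$ at $\Lambda^{O(1)}$ points. The coreset lies within distance $2^J$ of $p_0$, and its nonzero weights lie between $\exp(-\Lambda^{O(1)})$ and $\exp(\Lambda^{O(1)})$. So $|\mu(\xi)|\le(1+|\xi|)\exp(\Lambda^{O(1)})$. Each $\ln\bar\omega_p$ is $a$-Lipschitz, so bisection needs $\Lambda^{O(1)}+O(\log d)$ steps in expectation. The inner products are computed once per evaluation, and a trial takes time $d\Lambda^{O(a)}$.

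The dendrogram and the arcs are obtained by sorting the nodes and making one union--find sweep that keeps the highest vertex of $Y$ in each component. \qed
\end{proof}

\section{Theoretical Analysis}

We first show that the seeds cover all flat points, and deduce that the output is an $\epsilon$-cluster tree. These two steps assume nothing about the data. The statistical guarantees and the lower bound follow.

\subsection{Covering the Flat Points}

A node \emph{covers} $z$ if it is within $\dist$-distance $\zeta$ of $z$ and is joined to $z$ by a path on which $F\ge e^{-\gamma}F(z)$.

\begin{lemma}[Covering]\label{lem:cover}
With probability at least $1-n^{-2}$, every flat $z\in\Hs$ with $F(z)\ge1/n$ is covered by a seed.
\end{lemma}

\begin{proof}
Fix such a point $z=(x,u)$. Unless stated otherwise, $K,W,M,s_p,\kappa_p,\omega_p$ are evaluated at $z$. Let $p_0=0$ be a sample nearest to $x$, so that $|p|\le2|x-p|$ for all $p\in X$.

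Flatness and~\eqref{eq:G} give $uW/K\ge\theta/2$. Also $Ws_{p_0}\le\sum\omega_ps_p\le aK$. Hence
\begin{equation}\label{eq:flat}
K\le2\Lambda uW,\qquad u+|x|^2\le\Lambda^2u,\qquad|M-x|\le\Lambda^{-5}\sqrt u .
\end{equation}
Let $u'$ be the grid height with $u'\le u<e^\eta u'$, which exists by~\eqref{eq:proj}. Put
\[
r=|M-x|+\eta\sqrt u .
\]

\emph{Step 1: every $(y,u')$ with $|y-M|\le r$ covers $z$.}
By~\eqref{eq:ms}, $F(\cdot,u)\ge F(z)$ on the closed ball of radius $|M-x|$ around $M$. Move from $x$ inside this ball to its point nearest $y$, then to $y$, and then down to height $u'$. The last two moves have total length at most $2\eta$, so they lower $\ln F$ by at most $2a\eta\le\gamma$. The whole path has length at most $2\Lambda^{-5}+2\eta\le\zeta$.

\emph{Step 2: the coreset preserves $M$.}
Consider a trial from $p_0$ that guesses $u'$. By~\eqref{eq:flat},
\[
\tfrac14(u'+|p|^2)\le s_p\le4\Lambda^2(u'+|p|^2).
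\]
Thus $\kappa_p\le4^a\kappa(u'+|p|^2)$ and $K(p_0,u')\le(4\Lambda^2)^aK$. The vectors $\omega_p\cdot(u,\sqrt u\,(p-x),s_p)$ have norm at most $2a\kappa_p$. Apply Lemma~\ref{lem:core} to them, after dividing by $2a4^a$. For large $C_1$, Markov's inequality shows that with probability at least $3/4$ their sum is estimated within $\Lambda^{-40}uW$. Writing $W_c=\sum c_p\omega_p$, we then have
\begin{gather*}
|W_c-W|\le\Lambda^{-40}W,\qquad\sum c_p\omega_ps_p\le\Lambda^2uW,\\
\Bigl|\sum c_p\omega_p(p-x)-W(M-x)\Bigr|\le\Lambda^{-40}\sqrt u\,W .
\end{gather*}

Suppose also that $w$ is the largest grid value not exceeding $W_c$. At $\xi=x$ and $\mu=u+|x|^2$, the argument of $\bar\omega_p$ is $s_p\ge b_p$, so the total weight is $W_c\ge w$. Hence $\mu(x)\ge u+|x|^2$. The values $\hat\omega_p$ of $\bar\omega_p$ used in $N(x)$ therefore satisfy $\hat\omega_p\le\omega_p$ and $\sum c_p(\omega_p-\hat\omega_p)=W_c-w\le\Lambda^{-40}W_c$. By Cauchy--Schwarz,
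\[
\Bigl|\sum c_p(\omega_p-\hat\omega_p)(p-x)\Bigr|\le\bigl(\Lambda^{-40}W_c\cdot\Lambda^2uW\bigr)^{1/2}\le2\Lambda^{-19}\sqrt u\,W .
\]
Since $N(x)-x=w^{-1}\sum c_p\hat\omega_p(p-x)$, we obtain
\begin{equation}\label{eq:NM}
|N(x)-M|\le\eta\sqrt u/24 .
\end{equation}

\emph{Step 3: an iteration halves the error with probability $e^{-O(a)}$.}
Let $T(z)$ be the first $i$ with $R_i\le r/3$. It is at most $18\log_2\Lambda$. By~\eqref{eq:flat}, $|y_0-M|\le R_0$.

Suppose that $i<T(z)$ and $|y_i-M|\le R_i$. Then $|M-x|\le3R_i$, and $|N(x)-M|\le R_i/8$ by~\eqref{eq:NM}. So $v=x+N(x)$ satisfies $|2y_i-v|\le6R_i$ and $P(v)=N(x)$. Let $\sigma=R_i/(16\sqrt a)$ and
\[
A=\{\xi:|P(\xi)-N(x)|\le R_i/4\}.
\]
Lemma~\ref{lem:res} and Markov's inequality give $\Pr(v+\sigma g\in A)\ge1/2$. The likelihood ratio of $v+\sigma g$ to $2y_i+\sigma g$ has second moment $\exp(|2y_i-v|^2/\sigma^2)$ under the latter law. By Cauchy--Schwarz,
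\[
\Pr(2y_i+\sigma g\in A)\ge\tfrac14\exp\bigl(-36R_i^2/\sigma^2\bigr)=e^{-O(a)} .
\]
On this event the exact value in~\eqref{eq:iter} has norm at most $2R_0$, so the numerical error is at most $3e^{-\Lambda}R_0\le R_i/8$. Hence $|y_{i+1}-M|\le R_i/4+R_i/8+R_i/8=R_{i+1}$.

The three guesses are right with probability $\Lambda^{-O(1)}$. So one round produces a seed of height $u'$ within $R_{T(z)}$ of $M$ with probability at least some $\pi_0=\Lambda^{-O(a)}$, uniformly in $z$.

\emph{Step 4: all flat points at once.}
Group the points $z$ by the pair $(u',T(z))$. There are $\Lambda^{O(1)}$ groups, and $R=R_{T(z)}$ is constant on each. In one group, choose a maximal set of centres $M(z)$ at mutual distances greater than $2R$. Their closed $R$-balls are disjoint, a round hits each with probability at least $\pi_0$, and a round produces $n$ seeds. So there are at most $n/\pi_0$ of them.

After $\Lambda^3/\pi_0$ rounds, with probability at least $1-n^{-2}$, every chosen ball in every group contains a seed of the right height. Each $M(z)$ is then within $3R\le r$ of such a seed, and Step~1 applies. \qed
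\end{proof}

\subsection{Recovery of the Cluster Tree}

\begin{lemma}[Links]\label{lem:link}
With probability at least $1-n^{-2}$, the ends of every link are joined by a path of length at most $\epsilon/(8a)$, and any two nodes at distance at most $3\zeta$ are joined by at most two links.
\end{lemma}

\begin{proof}
The hash width $\zeta'e^{j\zeta'/2}$ used for $(x,u)$ is within a factor $2$ of $\zeta'\sqrt u$. If $\dist((x,u),(x',u'))\le3\zeta$, then $|\ln(u'/u)|\le3\zeta$ and $|x-x'|\le4\zeta\sqrt u$. By Proposition~\ref{prop:lsh}, one repetition separates the pair with probability at most $(3+8\Lambda^2)\zeta/\zeta'\le1/2$.

Conversely, colliding points have $|\ln(u'/u)|\le\zeta'$. If $|x-x'|$ is at most the hash width, they are joined by a path of length at most $3\zeta'=\epsilon/(8a)$. Otherwise they collide with probability at most $2^{-\Lambda^2}$ per repetition. A union bound over the $n^2\Lambda^{O(a)}$ pairs finishes the proof. \qed
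\end{proof}

\begin{theorem}[Cluster Tree]\label{thm:tree}
Under Assumption~\ref{as:kernel}, for every $d$ and every dataset $X\subset\R^d$, Algorithm~\ref{alg} returns an $\epsilon$-cluster tree of $K$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Assume (E) and the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:link}. The map $\Phi(z)=z\oplus G(z)^+$ is continuous and does not decrease $F$. By Lemma~\ref{lem:step}:
\begin{enumerate}
\item[(a)] if $|G(z)^+|\le\delta/2$, then $\Phi(z)$ is flat and $\dist(z,\Phi(z))\le\zeta$;
\item[(b)] if $|G(z)^+|\ge\delta/2$, then $F(\Phi(z))\ge e^{\tau\delta^2/8}F(z)\ge e^{2\gamma}F(z)$.
\end{enumerate}

\emph{Claim.} Let $\lambda\ge1/n$. Two nodes joined by a path in $\{F\ge\lambda\}$ are joined in the graph through nodes with $F\ge e^{-\gamma-\epsilon/8}\lambda$.

The claim is vacuous for $\lambda>n$, so it suffices to derive it for $\lambda$ from the claim for $e^\gamma\lambda$. Follow the climbs from the two nodes. This reduces us to a path $\Gamma:[0,1]\to\{F\ge\lambda\}$ whose endpoints are nodes with $|G^+|\le\delta/2$. The set
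\[
S=\{s\in[0,1]:|G(\Gamma(s))^+|\le\delta/2\}
\]
is closed and contains $0$ and $1$. For $s\in S$, the point $\Phi(\Gamma(s))$ is flat by (a), so a seed $c(s)$ covers it. This seed has $F\ge e^{-\gamma}\lambda$ and was not discarded.

Cut $[0,1]$ into finitely many closed intervals whose images under $\Phi\circ\Gamma$ have diameter at most $\zeta$. Take the least and greatest element of $S$ in each interval that meets $S$. This gives $0=s_0<\dots<s_k=1$ in $S$. For each $i$, one of two cases occurs.
\begin{itemize}
\item The points $s_i$ and $s_{i+1}$ lie in one interval. Then $\dist(c(s_i),c(s_{i+1}))\le3\zeta$. The two seeds are joined by at most two links, and the middle node has $F\ge e^{-\gamma-\epsilon/8}\lambda$.
\item The interval $(s_i,s_{i+1})$ misses $S$. By continuity and (b), $F\ge e^{2\gamma}\lambda$ on $\Phi(\Gamma([s_i,s_{i+1}]))$. The two seeds are therefore joined by a path in $\{F\ge e^\gamma\lambda\}$, and the claim for $e^\gamma\lambda$ applies.
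\end{itemize}
Finally, $\Gamma(0)$ and $\Gamma(1)$ are within $2\zeta$ of $c(0)$ and $c(1)$, so they are linked to them as in the first case. This proves the claim. Losses do not accumulate, because the induction only invokes higher levels.

\emph{Proof of (T1).} If $m_K(y,y')>\lambda\ge1/n$, lift a path to $u=1$. The claim and (E) give $\tilde m(y,y')\ge e^{-\gamma-\epsilon/4}\lambda\ge e^{-\epsilon}\lambda$.

Conversely, every edge of the graph corresponds to a path in $\Hs$ on which $F$ is at least $e^{-\epsilon/8}$ times its smaller end value. This follows from Lemma~\ref{lem:step} for climbing edges and from Lemma~\ref{lem:link} for links. These paths stay in $\{F\ge n^{-2}\}$. Projecting them by~\eqref{eq:proj} gives $m_K(y,y')\ge e^{-3\epsilon/8}\tilde m(y,y')$.

\emph{Proof of (T2).} Iterate $\Phi$ from $(x,1)$. By (b), a flat point is reached along an ascending path, and a seed $(y,u')$ covers it. Projection gives $m_K(x,y)\ge e^{-\gamma-\epsilon/8}K(x)$. In particular $K(y)\ge0.6/n$, so the base $y$ belongs to $Y$. \qed
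\end{proof}

\subsection{Mode Estimation}

We now undo the scaling of the data. Let $\hat f$ be the usual normalized KDE with bandwidth $h$, and normalize $\tilde m$, $\tilde F$ and $t$ by the same constant. For a continuous density $f$ put
\[
\Delta=2\|\hat f-f\|_\infty+2(\epsilon+1/n)\|\hat f\|_\infty .
\]
Merge heights are $1$-Lipschitz in the sup norm, and $\max K\ge1$. So (T1) and (T2) give
\begin{equation}\label{eq:stab}
|\tilde m-m_f|\le\Delta\ \text{ on }Y\times Y,\qquad\max_{y\in Y}m_f(x,y)\ge f(x)-\Delta\ \text{ for all }x\in\R^d .
\end{equation}

\begin{assumption}[Modes]\label{as:modes}
The density $f$ is continuous and vanishes at infinity. Its local maxima of positive height form a finite set $\mathcal M$. There are $\check C,r_M>0$ such that $f(x_0)-f(x)\ge\check C|x-x_0|^2$ whenever $x_0\in\mathcal M$ and $|x-x_0|\le r_M$.
\end{assumption}

\begin{theorem}[Mode Estimation]\label{thm:mode}
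Let Assumption~\ref{as:modes} hold, let the output be an $\epsilon$-cluster tree, and let $2\Delta\le t<\check Cr_M^2-3\Delta$. Then the set $\hat{\mathcal M}$ of roots of the forest satisfies $|\hat{\mathcal M}|=|\mathcal M|$, and its Hausdorff distance to $\mathcal M$ satisfies
\[
d_H(\mathcal M,\hat{\mathcal M})^2\le3\Delta/\check C .
\]
\end{theorem}

\begin{proof}
Say that $y$ \emph{reaches} a mode $x_0$ if $m_f(y,x_0)=f(y)$. Every $y$ reaches some mode. This is trivial if $f(y)=0$. Otherwise maximize $f$ on the component of $y$ in $\{f>\lambda\}$, let $\lambda\uparrow f(y)$, and use that $\mathcal M$ is finite.

Fix $x_0\in\mathcal M$ and let $B$ be the closed ball of radius $r_M$ around it. It contains no other mode, and $f\le f(x_0)-\check Cr_M^2$ on its boundary. By~\eqref{eq:stab}, $B$ contains a vertex with $f\ge f(x_0)-\Delta$. Its highest vertex $y^*$ thus has
\[
\tilde F(y^*)\ge f(x_0)-2\Delta,\qquad f(y^*)\ge f(x_0)-3\Delta .
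\]
Hence $|y^*-x_0|^2\le3\Delta/\check C$, and $x_0$ is the only mode that $y^*$ reaches. Any higher vertex $y'$ lies outside $B$, so $\tilde m(y^*,y')\le f(x_0)-\check Cr_M^2+\Delta<\tilde F(y^*)-t$. Therefore $y^*$ is a root, and distinct modes give distinct roots.

Now let $y$ be any root, let $x_0$ be a mode that it reaches, and let $y^*$ be as above. Then $m_f(y,y^*)\ge\min\{f(y),f(y^*)\}$, so $\tilde m(y,y^*)\ge\min\{\tilde F(y),\tilde F(y^*)\}-2\Delta$. If $y\ne y^*$, the lower of the two would have an outgoing arc. Hence $y=y^*$. \qed
\end{proof}

A Student kernel is integrable only when $2\nu>d$. The next kernel is integrable in every dimension.

\begin{corollary}[One Kernel for All Dimensions]\label{cor:all}
Fix $b>1$, let $\omega(s)$ be proportional to $s^{-3/2}\exp(-\ln^bs)$, and let $\epsilon=\exp(-(\ln n)^{1/(2b)})$. For large $n$, an $\epsilon$-cluster tree is computed with probability at least $1-1/n$ in expected time $dn^{1+o(1)}$, uniformly in $d$ and $X$.

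Suppose moreover that the data are i.i.d.\ from a fixed $\alpha$-H\"older density on $\R^d$, $0<\alpha\le1$, satisfying Assumption~\ref{as:modes}. Take $h=n^{-1/(2\alpha+d)}$ and $t=1/\ln n$. With probability tending to one, $|\hat{\mathcal M}|=|\mathcal M|$ and
\[
d_H(\mathcal M,\hat{\mathcal M})^2=O\Bigl(h^\alpha+\sqrt{\tfrac{\log n}{nh^d}}+\epsilon\Bigr).
\]
\end{corollary}

\begin{proof}
Let $\ln^bs_n=5\ln n$. Beyond $s_n$, continue $\omega$ as the power law with the same value and slope, and renormalize. The new kernel has degree $a=3/2+b(5\ln n)^{1-1/b}$. The change does not lower $K$, and raises it by $O(n^{-4})$, which is negligible relative to $\epsilon/n$. Run Algorithm~\ref{alg} on the new kernel with accuracy $\epsilon/2$. Then $\Lambda^{O(a)}=\exp(O((\ln n)^{1-1/(2b)}))=n^{o(1)}$.

The original kernel is bounded, radial and monotone, with all moments finite. So the bias of $\hat f$ is $O(h^\alpha)$, and $\|\hat f-\E\hat f\|_\infty=O(\sqrt{\log n/(nh^d)})$ almost surely~\cite{GG}. Thus $\Delta=o(t)$ and $t\to0$, and Theorem~\ref{thm:mode} applies. \qed
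\end{proof}

\subsection{Assignment of Points to Modes}

The guarantees in~\cite{Hash,Jiang} require a valley to be wider than the linking radius. Here only its depth matters.

\begin{theorem}[Separation]\label{thm:sep}
Let the output be an $\epsilon$-cluster tree, and let $x_1,x_2\in Y$. Suppose that every path from $x_1$ to $x_2$ meets a set $S$ with $\sup_Sf<f(x_1)-t-2\Delta$. Then the forest has no directed path from $x_1$ to $x_2$. In particular, if $x_2$ is a root, then $x_1$ is not assigned to it.
\end{theorem}

\begin{proof}
Labels do not decrease along a directed path from $x_1$. So each arc $y\to y'$ on it has $\tilde m(y,y')\ge\tilde F(x_1)-t$, and $m_f(y,y')\ge f(x_1)-t-2\Delta$ by~\eqref{eq:stab}. Concatenating paths would give the same bound for $m_f(x_1,x_2)$, which is at most $\sup_Sf$. \qed
\end{proof}

\subsection{Necessity of Heavy Tails}

Edelsbrunner et al.~\cite{EFR} found Gaussian KDEs with about $n^{1.26}$ modes, and Kashyap and Krishnapur~\cite{KK} created many modes from periodic data. We combine periodic data with an error-correcting code, which makes the valleys deep.

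\begin{theorem}[Light Tails]\label{thm:lower}
Let $k:[0,\infty)\to[0,1]$ be non-increasing and positive somewhere on $(0,\infty)$, with $k(0)=1$ and $k(t)=O(e^{-t^\rho})$ for some $\rho>0$. For every $C$ there are $c>0$ and arbitrarily large datasets $X$, of size $n$ in dimension $O(\log n)$, with the following property. For $K(x)=\sum_pk(|x-p|)$, there are at least $n^C$ points with $K\ge1$, any two of which satisfy
\[
m_K(x,x')\le n^{-c}\min\{K(x),K(x')\}.
\]
Hence (T2) forces $|Y|\ge n^C$, even if $e^\epsilon=n^{o(1)}$.
\end{theorem}

\begin{proof}
\emph{Step 1: in a suitable dimension the kernel resembles Gaussian noise.}
There are a constant $C_k$ and infinitely many integers $m$ for which some $t>0$ has
\[
k(t)\ge e^{-C_km},\qquad k(2t)\le e^{-12m}k(t).
\]
If $k$ vanishes somewhere, choose $t$ with $k(t)>0=k(2t)$. Otherwise $\varphi=-\ln k$ satisfies $\varphi(t)\ge t^\rho-O(1)$. Then $\varphi(2t)\ge2^{\rho/2}\varphi(t)$ for arbitrarily large $t$, and we take $m=\lfloor(2^{\rho/2}-1)\varphi(t)/12\rfloor$. Rescale space so that $t=1$.

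The function $\psi(d)=\ln\int_0^2r^{d-1}k(r)\,dr$ is convex, with $\psi'\le\ln2$ and $\psi'(2m)\ge(\psi(2m)-\psi(m))/m\ge-C_k-2$. Fix $\eta_0\in(0,1/10)$. By the pigeonhole principle there are $\ell=\Omega(\eta_0m)$ and an integer $d\in[2m,4m]$ with $\psi'(d+\ell)-\psi'(d-\ell)\le\eta_0$.

Let $U\in\R^d$ have density $k(|x|)/Z$ on $\{|x|\le2\}$, and put $\sigma=e^{\psi'(d)}/\sqrt d\le2/\sqrt d$. Convexity gives $\E\exp(\pm\ell(\ln|U|-\psi'(d)))\le e^{\ell\eta_0}$. So $|U|/(\sigma\sqrt d)$ lies between $e^{-2\eta_0}$ and $e^{2\eta_0}$ with probability $1-e^{-\Omega(d)}$. Couple $U$ and $g$ so that they have the same direction. With probability $1-e^{-\Omega(d)}$,
\begin{equation}\label{eq:couple}
|U/\sigma-g|\le4\eta_0\sqrt d,\qquad|U/\sigma|\le2\sqrt d .
\end{equation}

\emph{Step 2: a function with many separated zeros.}
Standard bipartite expanders~\cite{SS} give constants $D$ and $\kappa_0\in(0,1)$ with the following property. For all large $d$ there is a $0/1$ matrix $H$ with $d$ columns, at most $2d/3$ rows, and at most $D$ ones in each row and column, such that every set $S$ of at most $\kappa_0d$ columns meets at least $|S|$ rows exactly once.

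Fix an integer $q$. Let $\mathcal C$ be the set of $z\in\{0,\frac1q,\dots,\frac{q-1}q\}^d$ for which $Hz$ is integral. Then $|\mathcal C|\ge q^{d/3}$, and distinct members differ in more than $\kappa_0d$ coordinates. The function
\[
V(z)=\frac1d\sum_i\bigl(1-\cos2\pi qz_i\bigr)+\frac1d\sum_j\bigl(1-\cos2\pi(Hz)_j\bigr)
\]
vanishes on $\mathcal C$. We claim that every path from $z^0\in\mathcal C$ to another member contains a point with $V\ge v_0$, where $v_0>0$ depends only on $q$.

By continuity, some $z$ on the path has $\sum_i\min\{1,q\|z_i-z_i^0\|\}=\kappa_0d/2$, where $\|\cdot\|$ is the distance to $\mathbb Z$. Call $i$ \emph{bad} if $\|qz_i\|>\kappa_0/(8D)$. If more than $\kappa_0d/(8D)$ coordinates are bad, the first sum in $V$ proves the claim. Otherwise let $S$ be the set of $i$ for which the multiple of $1/q$ nearest to $z_i$ differs from $z_i^0$ modulo $1$. Then $\kappa_0d/4\le|S|\le\kappa_0d$. So at least $\kappa_0d/8$ rows meet $S$ exactly once and contain no bad coordinate. Each such row has $\|(Hz)_j\|\ge1/(2q)$, and the second sum proves the claim.

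Multiply each term $\cos2\pi\langle\xi,z\rangle$ in $V$ by $e^{2\pi^2|\xi|^2}$. The resulting function $V^\sharp$ satisfies $\E V^\sharp(z+g)=V(z)$ and is $(L_q/\sqrt d)$-Lipschitz, with $L_q$ depending only on $q$. Take $\eta_0\le v_0/(16L_q)$ in Step~1, and let
\[
A=\{p:|p|\le3\sqrt d,\ V^\sharp(p)\le v_0/2\}.
\]
By~\eqref{eq:couple} and Gaussian concentration, $\Pr(z+U/\sigma\in A)$ is $1-e^{-\Omega(d)}$ for $z\in\mathcal C$, and is at most $e^{-\Omega(d)}$ whenever $V(z)\ge v_0$.

\emph{Step 3: sampling.}
The ball $B$ of radius $6$ contains $\sigma A$. We have $Z/\operatorname{vol}B\ge6^{-d}k(1)\ge e^{-C_k'd}$, with $C_k'$ independent of $q$. Also $k(2)\operatorname{vol}B\le6^de^{-12m}Z\le e^{-d}Z$.

Draw $n_0=\lceil e^{(2C_k'+3)d}\rceil$ uniform points from $B$, and let $X$ consist of those in $\sigma A$. Balls have VC dimension $d+1$. So with positive probability, the empirical measure of every ball intersected with $\sigma A$ is correct within $O(\sqrt{d/n_0})$~\cite{DL}. The kernel is an average of indicators of balls. With $K_0=n_0Z/\operatorname{vol}B\ge e^d$, it follows that
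\[
\bigl|K(\sigma z)/K_0-\Pr(z+U/\sigma\in A)\bigr|\le2e^{-d}\qquad\text{for all }z\in\R^d .
\]
The points of $\sigma\mathcal C$ therefore have $K\ge K_0/2$ and pairwise merge heights at most $e^{-\Omega(d)}K_0$. Since $e^d/2\le n\le n_0$, a large enough constant $q$ gives $q^{d/3}\ge n^C$. \qed
\end{proof}

\section{Conclusion}

For heavy-tailed kernels, all peaks and valleys of a density estimate can be found within $1+\epsilon$ in almost linear time, in every dimension. This holds for tails $\exp(-\log^bt)$ with $b$ arbitrarily large, and fails for tails $\exp(-t^\rho)$ with $\rho$ arbitrarily small.

The result is theoretical: the constant in the exponent $O(a)$ is large, and we report no experiments. Almost linear time requires $1/\epsilon=n^{o(1)}$ in our bound, so Corollary~\ref{cor:all} gives consistency but not the minimax rate. The forest respects valleys, but we do not claim that it recovers the basins of the gradient flow. Theorem~\ref{thm:lower} concerns the tree on all of $\R^d$, and leaves open how quickly Gaussian merge heights can be approximated between sample points only.

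\begin{thebibliography}{99}
\bibitem{AQZ} Arias-Castro, E., Qiao, W., Zheng, L.: Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870 (2021)
\bibitem{BCIS} Backurs, A., Charikar, M., Indyk, P., Siminelakis, P.: Efficient density evaluation for smooth kernels. In: FOCS (2018)
\bibitem{CKNS} Charikar, M., Kapralov, M., Nouri, N., Siminelakis, P.: Kernel density estimation through density constrained near neighbor search. In: FOCS (2020)
\bibitem{CS} Charikar, M., Siminelakis, P.: Hashing-based-estimators for kernel density in high dimensions. In: FOCS (2017)
\bibitem{CGOS} Chazal, F., Guibas, L., Oudot, S., Skraba, P.: Persistence-based clustering in Riemannian manifolds. J. ACM \textbf{60} (2013)
\bibitem{CM} Comaniciu, D., Meer, P.: Mean shift: a robust approach toward feature space analysis. IEEE Trans. Pattern Anal. Mach. Intell. \textbf{24} (2002)
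\bibitem{DIIM} Datar, M., Immorlica, N., Indyk, P., Mirrokni, V.: Locality-sensitive hashing scheme based on $p$-stable distributions. In: SoCG (2004)
\bibitem{DL} Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
\bibitem{EFR} Edelsbrunner, H., Fasy, B.T., Rote, G.: Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. Discrete Comput. Geom. \textbf{49} (2013)
\bibitem{EBW} Eldridge, J., Belkin, M., Wang, Y.: Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. In: COLT (2015)
\bibitem{EMZ} Esfandiari, H., Mirrokni, V., Zhong, P.: Almost linear time density level set estimation via DBSCAN. In: AAAI (2021)
\bibitem{GG} Gin\'e, E., Guillou, A.: Rates of strong uniform consistency for multivariate kernel density estimators. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{38} (2002)
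\bibitem{HIS} Har-Peled, S., Indyk, P., Sidiropoulos, A.: Euclidean spanners in high dimensions. In: SODA (2013)
\bibitem{Hash} Hashemian, S.: Almost linear time consistent mode estimation and Quick Shift clustering. arXiv:2503.07995 (2025)
\bibitem{Jiang} Jiang, H.: On the consistency of Quick Shift. In: NeurIPS (2017)
\bibitem{KK} Kashyap, N., Krishnapur, M.: How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580 (2020)
\bibitem{LLMPT} Lee, J.C.H., Li, J., Musco, C., Phillips, J.M., Tai, W.M.: Finding the mode of a kernel density estimate. arXiv:1912.07673 (2019)
\bibitem{LMW} Luo, X., Musco, C., Widdershoven, C.: Dimensionality reduction for general KDE mode finding. In: ICML (2023)
\bibitem{Minty} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. \textbf{29} (1962)
\bibitem{PWZ} Phillips, J.M., Wang, B., Zheng, Y.: Geometric inference on kernel density estimates. In: SoCG (2015)
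\bibitem{Shen} Shenmaier, V.: A structural theorem for center-based clustering in high-dimensional Euclidean space. In: LOD (2019)
\bibitem{SS} Sipser, M., Spielman, D.A.: Expander codes. IEEE Trans. Inf. Theory \textbf{42} (1996)
\bibitem{VS} Vedaldi, A., Soatto, S.: Quick shift and kernel methods for mode seeking. In: ECCV (2008)
\end{thebibliography}

\end{document}
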